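# Inferring Cascades Almost Optimally from Random Observations in Bounded-Degree Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascade is seldom seen in full, and one would like to recover who was activated, when, and by whom. Finding a best tree for an arbitrary observation is NP-hard, and a best tree need not resemble the cascade that took place. This paper treats the statistical problem. The cascade follows the independent cascade model with known probabilities, and each activated node other than the source is hidden independently with a fixed probability $\sigma\in(0,1)$. The network has bounded degree and is two-dimensional: it is planar, or excludes a fixed minor, or is drawn in the plane with short edges and bounded density. (a) For every $\sigma$ and $\epsilon$, we compute the posterior of each node's activation time and parent, with expected total error at most $\epsilon$ times the expected cascade size. After linear preprocessing, the time is linear in the number of observed nodes. (b) We prove that distant observations are almost useless on average, with no exceptional value of $\sigma$. (c) We obtain the analogous result, with average error $\epsilon$ per node, for every finite-label Markov field on such a network, observed through a fixed full-rank channel whose rows share a possible output. The constants in the running times are very large.

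## I. Introduction

When a message or an infection spreads through a network, its trace is a tree whose edges record who influenced whom. Usually only some of the activated nodes, with their activation times, are known. Zong, Wu, Singh and Yan [1] proposed to fill in the rest with a *consistent tree*, which joins the source to the observed nodes by paths that respect their times. They showed that it is NP-complete to decide whether a tree with exactly the observed depths exists. They then hid a fraction $\sigma$ of the nodes of known cascades and measured how many nodes and edges their heuristics recovered.

These two findings concern different problems. The hardness result allows an observation that the model would almost never produce. The experiments ask how much of a cascade that really occurred can be recovered. The best answer to that question is given by the posterior distribution. So the issue is whether an efficient algorithm can match the posterior on the observations that the model produces.

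**Example 1.** In a road network, town $a$ reports an outbreak on day 40 and town $b$ reports one on day 42. Two silent towns $x$ and $y$ lie between them. Which one infected $b$? If a third report can be explained only by $x$ being infected on day 41, then $x$ is the better guess. Whether that report has another explanation depends on a fourth report, and so on. Such chains of evidence can cross the whole network. When most towns are silent, the reports do not break the problem into independent parts.

We show that, in two dimensions, long chains of evidence affect only a small fraction of the cascade.

**Contributions.** Throughout, networks are two-dimensional and have bounded degree, edge probabilities are known but arbitrary, and nodes are hidden independently.

(a) We give a linear-time approximation scheme for the posterior of activation times and parents (Theorem 1). Up to $\epsilon$ times the expected cascade size, no estimator of any running time has a better trade-off between correct and proposed nodes or edges (Corollary 1). The worst-case problem of [1] remains NP-hard on these networks, because Hamiltonicity is NP-hard on planar cubic graphs [2].

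(b) We prove that revealing the true state of a region's boundary hardly changes the posterior at most of its nodes (Theorem 2). This holds at *every* observation rate. It needs no symmetry, weak interaction or monotonicity.

(c) We extend (a) to arbitrary finite-label Markov fields seen through a fixed full-rank channel whose rows share a possible output (Theorem 3). Hard constraints are allowed, and the algorithm never samples from the prior.

The guarantees hold in expectation and are summed over nodes. They do not promise accuracy at a prescribed node, or that the proposed edges form one consistent tree. The constants are too large for practical use, and we report no experiments.

**Related work.** Earlier work falls into four groups.

*Cascade reconstruction.* The methods of [1], [3] optimize the size or weight of a tree. Qiu et al. [4] show that the probability of a given snapshot is NP-hard to approximate. Feng, Fu and Guo [5] approximate the probability that one given node is reached. None of these results compares the accuracy of a reconstruction with the best possible accuracy.

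*Message passing.* Altarelli et al. [6] represent activation times by a graphical model, as we do, and apply belief propagation. Ghio et al. [7] conjecture from numerical evidence that this is optimal on sparse random graphs over a wide range of parameters. Their reasoning relies on the network being locally a tree, which a grid is not.

*Local inference.* The closest work is that of El Alaoui and Montanari [8]. For finite labels with noisy pairwise observations on amenable graphs, they prove that local algorithms are asymptotically optimal for almost every rate of revealed labels. They integrate over the rate, as in the area theorem of coding theory [9], and this leaves a given rate undecided. We remove the exceptional rates in two dimensions. We also handle unbounded timestamps, silence that may mean either hidden or inactive, and cascades much smaller than the network. Jung and Shah [10] approximate log-partition functions and maximum-weight labelings on minor-free graphs, which does not yield marginals. Globerson et al. [11] obtain error within a constant factor of optimal for a binary model on grids at low noise.

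*Disordered systems.* Imry and Ma [12] predicted, and Aizenman and Wehr [13] proved, that random fields remove first-order transitions on two-dimensional lattices. Dario, Harel and Peled [14] give quantitative versions. We borrow their comparison of bulk fluctuations with a boundary term. Here the disorder is the set of observed nodes, and the boundary term is an entropy.

## II. Posterior Cascades

We first fix the model.

**Diffusion graph.** A network is a directed graph $G=(V,E,f)$ with $f:E\to[0,1]$. Distances, degrees and minors refer to the underlying undirected graph. Write $B(v,j)$ for the ball of radius $j$, and $N[v]=B(v,1)$. For $P\subseteq V$, let $\partial P$ be the set of nodes outside $P$ within distance **two** of $P$, and let $P^\circ=\{v:N[v]\subseteq P\}$. The *2-components* of $P$ are its components when nodes at distance at most two in $G$ are joined.

**Cascades.** In the independent cascade model [15], each edge $e$ is live independently with probability $f(e)$. The activation time $T_v\in\{0,1,\dots,\infty\}$ is the length of a shortest live path from the source $s$. The parent of an activated $v\ne s$ is the first in-neighbor with time $T_v-1$ and a live edge to $v$. The order at $v$ may be fixed, or independent and uniformly random. The *record* $\omega_v$ consists of $T_v$ and the parent, if any. Let $\bar n$ be the expected number of activated nodes.

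**Random observation.** Fix $\sigma\in(0,1)$ and put $\rho=1-\sigma$. The observation $X$ contains $(s,0)$. For each other activated node $v$, it contains the *report* $(v,T_v)$ independently with probability $\rho$.

**Two-dimensional networks.** Fix integers $h,\Delta\ge2$. A network is *$(h,\Delta)$-flat* if its degrees are at most $\Delta$ and either

- it has no $K_h$ minor, or
- it comes with positions in the plane such that edges have length at most one and each unit square contains at most $h$ nodes. Edges may cross.

Planar networks of degree at most $\Delta$ are $(5,\Delta)$-flat.

**Distances between laws.** We write $\mathcal L$ for a conditional law, $d$ for total variation distance, and $H$ for entropy. Logarithms are natural. If $\mathcal A\subseteq\mathcal B$ are sigma-fields and the distribution $g$ is $\mathcal A$-measurable, Jensen's inequality gives
$$\mathbb E\,d\big(g,\mathcal L(Z\mid\mathcal A)\big)\le \mathbb E\,d\big(g,\mathcal L(Z\mid\mathcal B)\big).\tag{1}$$
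We also use the symmetry
$$\mathbb E\,d\big(\mathcal L(Z\mid Y,Z'),\mathcal L(Z\mid Y)\big)=\mathbb E\,d\big(\mathcal L(Z'\mid Y,Z),\mathcal L(Z'\mid Y)\big).\tag{2}$$
Both sides equal the expected distance between the joint law of $(Z,Z')$ given $Y$ and the product of its marginals.

### Posterior inference problem

Given $G$ and $X$, the task is to approximate the laws $\mathcal L(\omega_v\mid X)$. Running times count arithmetic operations.

**Theorem 1.** *Fix $h,\Delta$ and $\sigma,\epsilon\in(0,1)$. There are a constant $r$ and a randomized algorithm with the following properties on every $(h,\Delta)$-flat network, for every source. After $O(|V|)$ preprocessing, it takes $O(|X|)$ time and returns distributions $\hat\mu_v$ with*
$$\mathbb E\sum_{v\in V}d\big(\hat\mu_v,\mathcal L(\omega_v\mid X)\big)\le\epsilon\,\bar n .$$
*Nodes not listed in the output are declared inactive. Each $\hat\mu_v$ depends only on the algorithm's coins and the reports within distance $r$ of $v$.*

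Precision and recall in [1] are built from the numbers of correct and proposed items, where the items are either unobserved nodes or edges. For an estimator, denote the expectations of these two numbers by $\mathsf{cor}$ and $\mathsf{out}$.

**Corollary 1.** *In the setting of Theorem 1:*

*(a) For $\alpha\in(0,1)$, proposing the items with estimated probability above $\alpha$ maximizes $\mathsf{cor}-\alpha\,\mathsf{out}$ over all estimators, up to $2\epsilon\bar n$. In particular, an estimator that proposes no more items on average gets at most $2\epsilon\bar n$ more of them right.*

*(b) If $X^v$ is the set of reports within distance $r$ of $v$, then*
$$\mathbb E\sum_v d\big(\mathcal L(\omega_v\mid X^v),\mathcal L(\omega_v\mid X)\big)\le2\epsilon\bar n.$$

*Proof.* Let $p_i$ and $\hat p_i$ be the posterior and estimated probabilities of item $i$. Given $X$, the best expected score is $\sum_i(p_i-\alpha)_+$. Thresholding loses at most $\sum_i|p_i-\hat p_i|$, whose expectation is at most $2\epsilon\bar n$. For (b), apply (1) with $g=\hat\mu_v$, adjoining the algorithm's independent coins to both $X^v$ and $X$, and use the triangle inequality. ∎

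## III. Cascades as Markov Fields

The algorithm cuts the network into clusters of constant size. It does not know the state of a cluster's boundary, or even its distribution. We show that it needs neither.

**Fields and channels.** Let $\Gamma\subseteq V$. A *field on $\Gamma$* is a random labeling $\xi$ of $\Gamma\cup\partial\Gamma$, with finite label sets $\Sigma_v$, whose law has the form
$$\Pr[\xi=x]=\pi(x_{\partial\Gamma})\prod_{u:\,N[u]\cap\Gamma\ne\emptyset}\phi_u(x_{N[u]}),\qquad \pi,\phi_u\ge0 .$$
For every $P\subseteq\Gamma$, the labels $\xi_P$ are then independent of the other labels given $\xi_{\partial P}$. We call this the Markov property.

Each $v\in\Gamma$ yields an observation $Y_v\sim M_v(\cdot\mid\xi_v)$ in a finite set, independently given $\xi$. For $\theta\in(0,1)$ and $\kappa\ge1$, we call $M_v$ a *$(\theta,\kappa)$-channel* if

- some output $\bot$ has $M_v(\bot\mid x)\ge1-\theta$ for every label $x$, and
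- $\|\mu\|_1\le\kappa\|M_v\mu\|_1$ for every signed measure $\mu$ on $\Sigma_v$.

**Theorem 2.** *For all $h,\Delta,\theta,\kappa$ and $\epsilon>0$ there is a constant $C^*$ such that the following holds. Let $\xi$ be a field on a subset $\Gamma$ of an $(h,\Delta)$-flat network, observed through $(\theta,\kappa)$-channels. Put $H_v=H(\xi_v)$. Then*
$$\sum_{v\in\Gamma^\circ}\mathbb E\,d\big(\mathcal L(\xi_{N[v]}\mid Y),\mathcal L(\xi_{N[v]}\mid Y,\xi_{\partial\Gamma})\big)\le\epsilon\sum_{v\in\Gamma}(H_v+H_v^2)+C^*\sum_{v\in\partial\Gamma}H_v .$$

The constant does not depend on the sizes of $\Gamma$ or the label sets. We prove the theorem in Section IV. Flatness enters only through the next lemma, proved in Section V.

**Lemma 1.** *Let $G$ be $(h,\Delta)$-flat.*

*(a) For every $\eta>0$ there is $D=D(h,\Delta,\eta)$ such that, in linear time, one can randomly partition $V$ into connected clusters of at most $D$ nodes, cutting each edge with probability at most $\eta$.*

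*(b) For all costs $c:V\to[0,\infty)$ and $R\ge1$, there is a set $Z$ with*
$$c(Z)\le \frac{C_0(h,\Delta)}{R}\sum_v\big(c(v)+c(v)^2\big)$$
*such that each 2-component of $V\setminus Z$ has at most $R^2$ nodes of cost at least one.*

### A. One rule for all boundaries

Fix the factors and channels on $\Gamma$. Call a labeling $b$ of $\partial\Gamma$ *feasible* if it extends to a labeling with $\prod_u\phi_u>0$. Write $\mathbb E_b$ and $\mathcal L_b$ for the field with $\xi_{\partial\Gamma}=b$. Let $\lambda_v:\Sigma_v\to[0,\infty)$ be *code lengths*, meaning that $\sum_xe^{-\lambda_v(x)}\le1$. We abbreviate $\lambda_v(\xi_v)$ to $\lambda_v$. A *rule* $g$ assigns to each $v\in\Gamma^\circ$ and each value $y$ of $Y$ a distribution $g_v(y)$ on labelings of $N[v]$.

**Proposition 1.** *There is a rule $g$ such that, for every feasible $b$,*
$$\mathbb E_b\sum_{v\in\Gamma^\circ}d\big(g_v(Y),\mathcal L_b(\xi_{N[v]}\mid Y)\big)\le\epsilon\,\mathbb E_b\sum_{v\in\Gamma}(\lambda_v+\lambda_v^2)+C^*\sum_{v\in\partial\Gamma}\lambda_v(b_v).\tag{3}$$
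*If $\Gamma$, the label sets and the output sets have bounded size, $g$ can be found in constant time.*

*Proof.* Any distribution on feasible $b$ defines a field. In it, $H_v\le\mathbb E\lambda_v$ by Gibbs' inequality, and hence $H_v^2\le\mathbb E\lambda_v^2$. By Theorem 2, the rule $g_v(Y)=\mathcal L(\xi_{N[v]}\mid Y)$ satisfies (3) on average over $b$.

The rules form a compact convex set, and the left side of (3) is convex and continuous in $g$. The minimax theorem therefore gives one rule that satisfies (3) for all $b$. With a variable for each absolute value, these constraints form a linear program of bounded size. ∎

### B. Cluster-by-cluster algorithm

Timestamps can take $|V|$ values. We spend half of the reports on shortening the list of possibilities.

**Anchors.** Let $X_0$ contain the source's report, and each other report with probability $1/2$. We call its nodes *anchors*. Given $T$ and $X_0$, each activated non-anchor is reported independently with probability $\theta=\rho/(2-\rho)$.

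For a non-anchor $v$, let $Y_v$ be its reported time, or $\bot=\infty$ if it is silent. This channel maps $\mu$ to $\theta\mu+(1-\theta)(\sum_x\mu(x))\delta_\bot$. It preserves total mass, so $\theta\|\mu\|_1\le2\|M_v\mu\|_1$. It is thus a $(\theta,2/\theta)$-channel. An anchor has only one possible label, and we let it always output $\bot$.

**Factors.** The vector $T$ is the unique solution of $T_s=0$ and
$$T_v=1+\min\{T_u:(u,v)\text{ is live}\}\qquad(v\ne s).$$
For a fixed vector $t$, the equations at different nodes involve disjoint sets of edges. So $\Pr[T=t]$ is a product over $v\neq s$. With $e_v(j)=\prod_{u:\,t_u\le j}(1-f(u,v))$, the factor at $v$ is $e_v(t_v-2)-e_v(t_v-1)$ if $t_v$ is finite, and $\prod_{u:\,t_u<\infty}(1-f(u,v))$ otherwise. These products range over in-neighbors of $v$.

Conditioning on $X_0$ fixes the anchors' times and contributes a factor $1-\rho/2$ for each activated non-anchor. Call the resulting factors $\phi_v(t_{N[v]})$.

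**Lists.** For a non-anchor $v$, the *rank* of a finite time $t$ is the least $j\ge1$ such that some anchor in $B(v,j)$ has time $t-j$. For a constant $\ell$, let $\Sigma_v$ consist of $\infty$ and the times of rank at most $\ell$. Put
$$a_v=\sum_{j=1}^{\ell}(8\Delta)^{-j}\,\#\{\text{anchors in }B(v,j)\},\qquad \lambda_v(\infty)=2a_v,\qquad\lambda_v(t)=8\Delta\cdot\mathrm{rank}(t).$$
Since $|B(v,j)|\le2\Delta^j$, we have $a_v\le2/7$ and $\sum_va_v\le\frac27|X_0|$. Also
$$\sum_{t\in\Sigma_v}e^{-\lambda_v(t)}\le a_v+e^{-2a_v}\le1,$$
so these are code lengths. An anchor has $\Sigma_v=\{T_v\}$ and $\lambda_v=0$.

The $j$-th ancestor of an activated node $v$ lies in $B(v,j)$ and has time $T_v-j$, and the source is an anchor. So, given the cascade, the probability that $v$ is a non-anchor whose time has rank above $j$ is at most $(1-\rho/2)^j$. Hence
$$\Pr[T_v\notin\Sigma_v]\le(1-\rho/2)^\ell\Pr[T_v<\infty],\qquad \mathbb E\sum_v\big(\lambda_v(T_v)+\lambda_v(T_v)^2\big)\le C_1\bar n,\tag{4}$$
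where $C_1$ depends only on $\Delta$ and $\rho$.

**Algorithm.** The constants $\epsilon',\eta,\ell$ are chosen below.

> **Algorithm POST**
>
> *Input:* a flat network $G$ and an observation $X$.
> *Output:* distributions $\hat\mu_v$.
>
> 1. Partition $V$ by Lemma 1(a), independently of $X$. Every $\hat\mu_v$ is "inactive" by default.
> 2. Draw the anchors $X_0$.
> 3. **For each** cluster $\Gamma$ within distance $\ell$ of an anchor, do lines 4–6.
> 4. Build the lists, code lengths and factors on $\Gamma\cup\partial\Gamma$. Skip $\Gamma$ if no boundary is feasible, or if a report in $\Gamma$ is outside its list.
> 5. Find the rule $g$ of Proposition 1 with accuracy $\epsilon'$.
> 6. **For each** $v\in\Gamma^\circ$, let $\hat\mu_v$ be the law of $\omega_v$ when $T_{N[v]}\sim g_v(Y_\Gamma)$.
> 7. **Return** the computed distributions.

Line 6 uses the fact that the law of $v$'s parent, given $T$ and all reports, depends only on $T_{N[v]}$. For impossible time vectors it is defined arbitrarily.

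*Correctness.* Fix the partition and a cluster $\Gamma$. Let $\mathcal E$ be the event that $T_v\in\Sigma_v$ throughout $\Gamma\cup\partial\Gamma$. Condition on $X_0$, on $\mathcal E$, and on all times and reports outside $\Gamma$. Then $(T_\Gamma,Y_\Gamma)$ has the law $\mathcal L_b$ with $b=T_{\partial\Gamma}$, so (3) applies. A cluster omitted in line 3 has only the lists $\{\infty\}$, so its default output is exact on $\mathcal E$.

Let $\mathcal B$ be generated by $X_0$, $X$, $T_{V\setminus\Gamma}$ and $\mathcal E$. Passing from $T_{N[v]}$ to $\omega_v$ does not increase total variation. Therefore
$$\mathbb E\sum_{v\in\Gamma^\circ}d\big(\hat\mu_v,\mathcal L(\omega_v\mid\mathcal B)\big)\le\epsilon'\,\mathbb E\sum_{v\in\Gamma}(\lambda_v+\lambda_v^2)+C^*\,\mathbb E\sum_{v\in\partial\Gamma}\lambda_v+D\Pr[\neg\mathcal E].$$
By (1), we may replace $\mathcal B$ on the left by $(X_0,X)$. This gives the same posterior as $X$ alone.

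Now sum over clusters and average over the partition. A node $v$ lies in $\partial\Gamma$ for at most $\Delta^2$ clusters. The expected number is at most $\Delta^2\eta$, since each such cluster accounts for a cut edge in a spanning tree of $B(v,2)$. Also, $v$ lies in no $\Gamma^\circ$ with probability at most $\Delta\eta$, and its expected error is then $\Pr[T_v<\infty]$. By (4), the total error is at most
$$\Big(\epsilon'C_1+C^*C_1\Delta^2\eta+\Delta\eta+D(\Delta^2+1)(1-\rho/2)^\ell\Big)\bar n .$$
Choose $\epsilon'$, which fixes $C^*$. Then choose $\eta$, which fixes $D$. Finally choose $\ell$. In this order, each of the four terms can be made at most $\epsilon/4$.

*Complexity.* Line 1 is the preprocessing. Line 3 visits $O(|X|)$ clusters, each with lists of bounded size, and spends constant time on each. The output at $v$ uses only reports within distance $r=D+\ell+2$. This proves Theorem 1. ∎

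### C. General fields

**Theorem 3.** *Fix $h,\Delta,\epsilon$, a finite label set $\Sigma$, and a channel $M$ from $\Sigma$ to a finite set. Suppose that the distributions $M(\cdot\mid x)$ are linearly independent and that some output has positive probability under all of them.*

*On an $(h,\Delta)$-flat network, let $\xi\in\Sigma^V$ have law proportional to $\prod_u\phi_u(\xi_{N[u]})$, for any given nonnegative factors. Let $Y$ be obtained by passing each label independently through $M$. Then a randomized $O(|V|)$-time algorithm returns distributions with*
$$\mathbb E\sum_vd\big(\hat\mu_v,\mathcal L(\xi_{N[v]}\mid Y)\big)\le\epsilon|V|,$$
*and each $\hat\mu_v$ uses only observations within a constant distance of $v$.*

*Proof.* The hypotheses make $M$ a $(\theta,\kappa)$-channel for some constants. Partition by Lemma 1(a), and apply Proposition 1 with accuracy $\epsilon'$ and the constant code length $\lambda=\lceil\log|\Sigma|\rceil$. Condition on everything outside a cluster, use (3), and then use (1) as above. The expected error is at most
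$$\big(\epsilon'(\lambda+\lambda^2)+C^*\lambda\Delta^2\eta+\Delta\eta\big)|V|.$$
Choose $\epsilon'$ and then $\eta$. ∎

For example, the theorem covers an Ising model with arbitrary couplings on a grid, where each spin is flipped with any fixed probability in $(0,1/2)$. Some restriction on the graph is necessary for locality. For random regular low-density parity-check codes, there are intervals of erasure rates on which global decoding succeeds and local decoding fails [9].

## IV. Boundaries as Useless Hints

We now prove Theorem 2. The idea is that a piece with $R^2$ uncertain nodes has a boundary of entropy $O(R)$. Raising the observation rate by $K/R$ adds about $KR$ observations, yet changes their law by a likelihood ratio with bounded moments. If each new observation told us a constant amount about the boundary, then for large $K$ they would tell us more than there is to know. To make this precise, we find a scale at which the value of an observation is stable under the change of rate.

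Below, $C$ denotes constants that depend only on $h,\Delta,\theta,\kappa$. Put
$$\mathcal H=\sum_{v\in\Gamma}(H_v+H_v^2),\qquad \mathcal H_\partial=\sum_{v\in\partial\Gamma}H_v .$$
By the first channel condition, we can write $Y_v=O_v$ if $U_v=1$ and $Y_v=\bot$ otherwise. Here the $O_v$ are independent channel outputs given $\xi$. The coins $U_v$ are independent Bernoulli$(\theta)$ variables, independent of $(\xi,O)$.

**Step 1: nested pieces.** Let $\tau\in(0,1/2)$, $K\ge2$ and an integer $J\ge2$ be parameters. Put
$$R=\frac{K^2}{1-\theta},\qquad m=\frac{\mathcal H}{\tau^2},\qquad A=\{v\in\Gamma:H_v\ge\tau\}.$$
Let $c(v)=H_v/\tau$ on $\Gamma$, and $c(v)=0$ elsewhere. Then $\sum_v(c(v)+c(v)^2)\le m$, and in particular $|A|\le m$.

Apply Lemma 1(b) with parameters $R,R^2,\dots,R^J$. Let $Z_k$ be the union of the sets obtained for $R^k,\dots,R^J$, intersected with $\Gamma$. Then
$$Z_1\supseteq\dots\supseteq Z_J,\qquad c(Z_k)\le Cm/R^k .$$
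The *pieces of level $k$* are the 2-components of $\Gamma\setminus Z_k$. Each contains at most $R^{2k}$ nodes of $A$. Their boundaries lie in $Z_k\cup\partial\Gamma$, and a node is in at most $\Delta^2$ of these boundaries. So
$$\sum_{P\text{ of level }k}H(\xi_{\partial P})\le C\big(m/R^k+\mathcal H_\partial\big).\tag{5}$$

Let $A'=A\setminus Z_1$. For $v\in A'$, with level-$k$ piece $P$, define
$$p_v^k=\mathcal L(Y_v\mid Y_{P\setminus v}),\qquad q_v^k=\mathcal L(Y_v\mid Y_{P\setminus v},\xi_{\partial P}),\qquad r_v^k(y)=\log\frac{q_v^k(y)}{p_v^k(y)} .$$
These do not depend on $U_v$. For any random function $G$ determined by them,
$$\mathbb E\,G(Y_v)=\theta\,\mathbb E\,G(O_v)+(1-\theta)\,\mathbb E\,G(\bot).\tag{6}$$
We have $\mathbb E e^{-r_v^k(Y_v)}\le1$, and both laws give $\bot$ mass at least $1-\theta$. Therefore
$$\mathbb E\,e^{-r_v^k(O_v)}\le1/\theta,\qquad|r_v^k(\bot)|\le C.\tag{7}$$

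**Step 2: a stable scale.** By the Markov property, $q_v^k$ is also the law of $Y_v$ given $Y_{\Gamma\setminus v}$ and all labels outside $P$. Thus
$$p_v^1,\dots,p_v^J,\ q_v^J,\dots,q_v^1$$
are conditional laws of $Y_v$ given increasing sigma-fields. Given $\xi_v$, all these sigma-fields are independent of $Y_v$, so they carry information at most $H_v$ about it. By the chain rule, the quantities
$$i_v^k=\mathbb E\,\mathrm{KL}(p_v^{k+1}\|p_v^k)+\mathbb E\,\mathrm{KL}(q_v^k\|q_v^{k+1})$$
satisfy $\sum_{k<J} i_v^k\le H_v$. Fix a level $k<J$ with
$$\sum_{v\in A'}i_v^k\le m/(J-1).\tag{8}$$

For any two laws, the inequality $\log x\le x-1$ and Pinsker's inequality give
$$\mathbb E_q|\log(q/p)|\le \mathrm{KL}(q\|p)+\sqrt{2\,\mathrm{KL}(q\|p)}.$$
Apply this to both terms of
$$r_v^{k+1}-r_v^k=-\log(q_v^k/q_v^{k+1})-\log(p_v^{k+1}/p_v^k)$$
and use (6). It follows that the variable
$$z_v=\min\Big\{1,\ \big|r_v^{k+1}(O_v)-r_v^k(O_v)\big|+\big|r_v^{k+1}(\bot)-r_v^k(\bot)\big|\Big\}$$
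satisfies
$$\mathbb Ez_v\le C\sqrt{i_v^k}.\tag{9}$$

**Step 3: the value of one observation.** Let $\varphi(x)=2(1-e^{-x/2})$, so that $\varphi(x)\le x$. For $j\in\{k,k+1\}$, put
$$D_v^j=r_v^j(O_v)-r_v^j(\bot),\qquad \bar D_v^j=\varphi\big(r_v^j(O_v)\big)-r_v^j(\bot)\le D_v^j .$$
By (7), $\|\bar D_v^j\|_2\le C$. We also have
$$|\varphi(x)-\varphi(x')|\le\max(e^{-x/2},e^{-x'/2})\min(2,|x-x'|).$$
Together with (7), this gives a random variable $F_v$ such that
$$|\bar D_v^{k+1}-\bar D_v^k|\le F_vz_v,\qquad\|F_v\|_2\le C.\tag{10}$$

Let $\gamma_v=\mathbb E\,d(p_v^k,q_v^k)$. We claim that
$$\mathbb E\bar D_v^k\ge\gamma_v^2.\tag{11}$$
Dropping indices, the comparison of Hellinger and total variation distances gives
$$\mathbb E\,\varphi(r(Y_v))=\mathbb E\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2\ge\gamma_v^2 .$$
Moreover $\mathbb E[q(\bot)/p(\bot)]=1$, so Jensen's inequality gives $\mathbb E\,\varphi(r(\bot))\le\mathbb E\,r(\bot)\le0$. By (6), $\mathbb E\,\varphi(r(O_v))\ge\gamma_v^2/\theta$. Subtracting $\mathbb E\,r(\bot)\le0$ proves (11).

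**Step 4: raising the rate.** For a piece $P$ of level $k+1$, let $\psi_P\ge0$ be the function
$$(b,y)\mapsto-\log\Pr[\xi_{\partial P}=b\mid Y_P=y],$$
evaluated at $(\xi_{\partial P},Y_P)$. This function is defined at the original rate and is held fixed. It is finite for every setting of the coins, because every setting has positive probability. By Bayes' rule, for $v\in P\cap A'$,
$$\psi_P|_{U_v=0}-\psi_P|_{U_v=1}=D_v^{k+1}.$$

Let $\mathbb E_t$ denote expectation when the coins in $A'$ have bias $\theta+t$, where $0\le t\le\delta:=K/R^{k+1}$. Note that $\delta<1-\theta$. Differentiating in $t$,
$$\frac{\mathrm d}{\mathrm dt}\,\mathbb E_t\psi_P=-\sum_{v\in P\cap A'}\mathbb E_tD_v^{k+1}.$$
We have $\mathbb E_\delta\psi_P\ge0$ and $\mathbb E_0\psi_P\le H(\xi_{\partial P})$. Integrating and using (5),
$$\frac1\delta\int_0^\delta\sum_{v\in A'}\mathbb E_t\bar D_v^{k+1}\,\mathrm dt\le\frac{C\,(m+R^J\mathcal H_\partial)}K.\tag{12}$$

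We now bound the integrand from below. The likelihood ratio of one shifted coin is $1+t\zeta$, where $\mathbb E\zeta=0$ and $|\zeta|\le C$. So the likelihood ratio $L$ of $n$ shifted coins satisfies
$$\|L\|_4\le e^{Ct^2n},\qquad\|L-1\|_2^2\le e^{Ct^2n}-1 .$$

The difference $\bar D_v^{k+1}-\bar D_v^k$ depends on at most $R^{2k+2}$ shifted coins, and $t^2R^{2k+2}\le K^2$. By Hölder's inequality, (9) and (10),
$$\mathbb E_t|\bar D_v^{k+1}-\bar D_v^k|\le\|L\|_4\|F_v\|_2\|z_v\|_4\le Ce^{CK^2}(i_v^k)^{1/8}.$$
By (8) and $|A'|\le m$, these terms sum to at most $Ce^{CK^2}m(J-1)^{-1/8}$. Choose $J$, as a function of $K$, so that this is at most $m/K$.

The variable $\bar D_v^k$ depends on at most $R^{2k}$ shifted coins, and $t^2R^{2k}\le K^2/R^2\le1/K^2$. By Cauchy–Schwarz,
$$|\mathbb E_t\bar D_v^k-\mathbb E\bar D_v^k|\le C/K .$$

Combining these two bounds with (11) and (12) gives
$$\sum_{v\in A'}\gamma_v^2\le\frac{C(m+R^J\mathcal H_\partial)}K.$$
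Since $\gamma\le K^{-1/2}+K^{1/2}\gamma^2$, we conclude that
$$\sum_{v\in A'}\gamma_v\le\frac{C\,(m+R^J\mathcal H_\partial)}{\sqrt K}.\tag{13}$$

**Step 5: from observations to labels.** Let $v\in\Gamma^\circ$ and $S=N[v]\cap A$. Suppose that $S$ is nonempty and avoids $Z_1$. Its nodes are pairwise within distance two, so $S$ lies in one piece $P$ of level $k$. Put
$$B=\xi_{\partial P},\qquad\beta(y)=\mathcal L(B\mid Y_P=y),\qquad\gamma=\sum_{u\in S}\gamma_u.$$
For $u\in S$, define
$$\delta_u(y)=d\big(\beta(y),\mathcal L(B\mid Y_{P\setminus u}=y_{P\setminus u})\big).$$
By (2), $\mathbb E\,\delta_u(Y_P)=\gamma_u$.

For $I\subseteq S$, let $Y^I$ be $Y_P$ with the coordinates in $I$ replaced by $\bot$. Its law is that of $Y_P$ given $U_I=0$. It therefore has density at most $(1-\theta)^{-|S|}$ relative to the law of $Y_P$. Also
$$d\big(\beta(Y^I),\beta(Y^{I\cup\{u\}})\big)\le\delta_u(Y^I)+\delta_u(Y^{I\cup\{u\}}).$$
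Erasing the coordinates of $S$ one at a time gives
$$\mathbb E\,d\big(\beta(Y_P),\beta_0\big)\le C\gamma,\tag{14}$$
where $\beta_0=\beta(Y^S)$ is a function of $Y'=Y_{P\setminus S}$.

The left side of (14) is half the $\ell_1$ norm of the signed measure
$$\Pr[B=b,Y_S=y,Y'=y']-\beta_0(b\mid y')\Pr[Y_S=y,Y'=y'].$$
This measure is the image, under the channels at the nodes of $S$, of the same expression with $\xi_S$ in place of $Y_S$. Apply the second channel condition to one coordinate at a time. This gives
$$\mathbb E\,d\big(\mathcal L(B\mid\xi_S,Y'),\beta_0\big)\le\kappa^{|S|}C\gamma .$$
Here $\mathcal L(B\mid\xi_S,Y')=\mathcal L(B\mid\xi_S,Y_P)$. So (14), the triangle inequality and (2) yield
$$\mathbb E\,d\big(\mathcal L(\xi_S\mid Y_P),\mathcal L(\xi_S\mid Y_P,B)\big)\le C\gamma .$$

By the Markov property, the second law is also the law of $\xi_S$ given $Y$ and all labels outside $P$. Both $Y$ and $(Y,\xi_{\partial\Gamma})$ lie between $Y_P$ and this information. Two applications of (1) give
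$$\mathbb E\,d\big(\mathcal L(\xi_S\mid Y),\mathcal L(\xi_S\mid Y,\xi_{\partial\Gamma})\big)\le C\gamma.\tag{15}$$

**Step 6: the remaining nodes.** If $S$ is empty, the left side of (15) is zero. The number of $v$ for which $S$ meets $Z_1$ is at most $(\Delta+1)c(Z_1)\le Cm/R$, and each contributes at most one.

For $u\in\Gamma\setminus A$, let $\nu_u$ be the probability that $\xi_u$ differs from its most likely value. Then $\nu_u\le-\log(1-\nu_u)\le H_u<\tau$, and so
$$H_u\ge\nu_u\log(1/\nu_u)\ge\nu_u\log(1/\tau).$$
Replacing $\xi_S$ by $\xi_{N[v]}$ increases the left side of (15) by at most $2\sum_{u\in N[v]\setminus A}\nu_u$.

Sum over $v$ and use (13). The left side in Theorem 2 is at most
$$\frac{C\,\mathcal H}{\log(1/\tau)}+\frac{C\,\mathcal H}{\tau^2\sqrt K}+CR^J\,\mathcal H_\partial .$$
Choose $\tau$ so that the first term is at most $\epsilon\mathcal H/2$, and then $K$ so that the second is too. This fixes $R$ and $J$, and we take $C^*=CR^J$. ∎

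## V. Networks as Unions of Clusters

It remains to prove Lemma 1.

**Networks drawn in the plane.** Overlay a uniformly shifted grid of squares of integer side $L$. Each square holds at most $hL^2$ nodes, and each edge is cut with probability at most $2/L$. Taking connected components within the squares proves (a).

For (b), let $L=\lfloor R/\sqrt h\rfloor$, and take $Z=V$ if $L=0$. Otherwise let $Z$ consist of the nodes within Euclidean distance one of a grid line. Every 2-component of $V\setminus Z$ lies in one square, and $\mathbb E\,c(Z)\le4c(V)/L$.

**Minor-free networks, part (a).** Klein, Plotkin and Rao [16] prove the following for graphs with no $K_h$ minor. Repeat $h$ times: in each current component, run breadth-first search and delete the edges between levels $i$ and $i+1$, for all $i$ in one residue class modulo $L$. Then any two nodes in the same final component are at distance $O_h(L)$ in $G$. With uniformly random residues, each edge is cut with probability at most $h/L$. Bounded degree then bounds the cluster sizes.

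**Minor-free networks, part (b).** We need a separator theorem with costs. Djidjev [17] gives one for planar graphs. The argument below is that of Alon, Seymour and Thomas [18], with costs in place of cardinalities.

*Claim. A graph with no $K_h$ minor and nonnegative node costs $c$ has a set of cost at most $h^2\|c\|_2$ whose removal leaves components of at most half the total cost.*

Normalize $\|c\|_2=1$. We begin with a dichotomy. For a nonempty subgraph $F$ and nonempty node sets $A_1,\dots,A_k\subseteq F$, one of the following holds:

- a nonempty connected set in $F$ of cost at most one meets every $A_i$;
- there is $Z\subseteq F$ with $c(Z)\le k$ such that no component of $F-Z$ meets every $A_i$.

For $k=0$, a single node gives the first case. Otherwise take $k$ copies of $F$, and join copies $i-1$ and $i$ at the nodes of $A_i$. Let $\mathrm{dist}(x)$ be the least cost of a path to $x$ from $A_1$ in the first copy, counting both ends. If some node of the last copy has $\mathrm{dist}\le1$, its path projects to the required connected set.

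If not, then for every $t\in(0,1]$ the set
$$\{x:\mathrm{dist}(x)-c(x)<t\le\mathrm{dist}(x)\}$$
meets every path from $A_1$ in the first copy to the last copy. For uniform $t$, its expected cost is at most $k\|c\|_2^2=k$. Projecting a cheapest such set gives $Z$.

Now suppose that the claim fails. Then each set $S$ of cost at most $h^2$ leaves a unique component $F(S)$ with more than half the total cost. Consider systems consisting of disjoint, connected, pairwise adjacent sets $C_1,\dots,C_k$ and a set $S\subseteq\bigcup_iC_i$, such that $c(S\cap C_i)\le h$ and $F(S)$ avoids every $C_i$. Necessarily $k<h$. The empty system qualifies. Choose a system that minimizes $|F(S)|$, and subject to that minimizes $k$.

Put $F=F(S)$, and let $A_i$ be the set of nodes of $F$ adjacent to $C_i$. Each $A_i$ is nonempty, since otherwise we could drop $C_i$ and $S\cap C_i$. In the first case of the dichotomy, add the connected set to $S$ and to the system. This creates a $K_h$ minor or shrinks $F$, a contradiction.

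In the second case, $F'=F(S\cup Z)\subseteq F$ misses some $A_i$. Let $C_i'$ be the component of $C_i\cup(F\setminus F')$ that contains $C_i$. It contains $A_i$. Put $S'=(S\setminus C_i)\cup(Z\cap C_i')$.

No node of $F\setminus C_i'$ is adjacent to $C_i$. If such a node has a neighbor in $F\cap C_i'$, then the node lies in $F'$ and the neighbor lies in $Z$. So all outside neighbors of $F\setminus C_i'$ lie in $S'$. Since $F'\subseteq F\setminus C_i'$, we get $F(S')\subseteq F\setminus C_i'\subsetneq F$. Replacing $C_i,S$ by $C_i',S'$ contradicts minimality and proves the claim.

To obtain (b), put $c^+(v)=c(N[v])$. Its $\ell_1$ and $\ell_2$ norms are at most $\Delta+1$ times those of $c$. Apply the claim recursively, with costs $c^+$, to every component of cost above $R^2$.

The processed components with cost in $(2^iR^2,2^{i+1}R^2]$ are disjoint, and there are at most $\|c^+\|_1/(2^iR^2)$ of them. By Cauchy–Schwarz, the union $S$ of all the separators satisfies
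$$c^+(S)\le\sum_{i\ge0}h^2\|c^+\|_2\sqrt{\frac{\|c^+\|_1}{2^iR^2}}\le\frac{C_0}R\big(\|c\|_1+\|c\|_2^2\big).$$
Let $Z=\bigcup_{v\in S}N[v]$, so that $c(Z)\le c^+(S)$. Each 2-component of $V\setminus Z$ lies in a component of $G-S$. It therefore has at most $R^2$ nodes with $c\ge1$. ∎

## VI. Conclusion

On two-dimensional networks of bounded degree, the hardness of finding a consistent tree does not prevent nearly optimal inference from randomly observed cascades. Table I summarizes the results.

| Problem on flat networks | Observation | Result | Time |
|---|---|---|---|
| Existence of a perfect consistent tree | Worst case | NP-hard [1], [2] | – |
| Posterior of times and parents | Random, any fixed $\sigma$ | Expected total error $\le\epsilon\bar n$ | $O(\lvert X\rvert)$ after linear preprocessing |
| Recovery of nodes or edges | Random, any fixed $\sigma$ | Score within $2\epsilon\bar n$ of every estimator | Same |
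| Marginals of a finite-label Markov field | Channel as in Theorem 3 | Expected total error $\le\epsilon\lvert V\rvert$ | $O(\lvert V\rvert)$ |

*Table I. Summary of complexity and accuracy.*

The proof needs boundaries of the order of the square root of the volume, and so it does not extend to three dimensions. We do not know whether exceptional observation rates occur for cascades there. It also remains open to allow unbounded degrees and to obtain practical constants.
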